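# Torpid Mixing of Tempering and Swapping for Every Sequence of Ising Interpolants

Claude

*Autonomous unpublished manuscript*

## Abstract

Simulated tempering and swapping sample from a distribution by joining it to an easier one through a sequence of interpolants. Bhatnagar and Randall showed that a first-order phase transition can make both algorithms slow when the interpolants come from varying the temperature, and they proposed choosing other interpolants. This raises the question of whether a good choice always exists.

We show that among Ising models it does not. We construct antiferromagnetic Ising models on $n$ spins, with bounded degrees, couplings and fields, on which both algorithms need time $2^{\Omega(n)}$ for *every* sequence of Ising interpolants. We assume only that each move at a fixed level changes at most $cn$ spins, for a constant $c>0$. The sequence may have any length, and its members may have arbitrary interaction graphs, couplings and fields. They may also be reweighted by any function of linear statistics taking at most $2^{cn}$ values, which includes entropy dampening. The bound is unconditional. Its proof combines a two-replica identity for pair interactions with the polynomial Freiman–Ruzsa theorem.

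## 1 Introduction

A Markov chain that changes a few spins at a time converges slowly when its stationary distribution has well-separated modes. Simulated tempering [11] and swapping [6] embed the target in a *ladder* of distributions and allow moves between neighboring levels. A configuration can then travel to a level where the modes have merged and return in a different mode. Traditionally the levels are copies of one model at different temperatures, but neither algorithm requires this.

**1.1 Choosing the interpolants.** Madras and Zheng [9] proved that the temperature ladder works for the mean-field Ising model. Bhatnagar and Randall [1, 2] proved that it fails for the mean-field 3-state Potts model, where a first-order transition creates a bad cut running through all the levels. They also introduced *entropy dampening*, which multiplies each interpolant by a function of the color counts in order to flatten the barriers between modes. Other proposals for the interpolants include weight-preserving ladders [19] and optimized paths [16]. Rudzis [13] recently gave an explicit swapping scheme with polynomial relaxation time for the mean-field Potts model.

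The lower bounds closest to ours concern the temperature ladder. Woodard, Schmidler and Huber [20] gave general conditions for torpid mixing, and Ebbers et al. [3] treated the Blume–Emery–Griffiths model. Such bounds leave open the possibility of a path that goes around the transition.

Some restriction on the interpolants is needed for a general lower bound. If level $i$ gives the first $i$ spins their exact marginal under the target and leaves the others uniform, tempering becomes the rapidly mixing tree walk of Sinclair and Jerrum [15]. These marginals are usually intractable. For an Ising target, the natural family to search is that of all Ising models on the same spins, together with their entropy-dampened versions.

**1.2 Results.** We show that every ladder in this family can fail. Our targets are
$$\pi(x)\propto e^{-\beta\|Ax-b\|^2},\qquad x\in\{-1,1\}^n,$$
where $\beta\ge1$ is fixed, $A$ is a random integer matrix, and $b=Ax^*$ for a random configuration $x^*$. One choice of $A$ gives an antiferromagnet with bounded degrees, couplings and fields. Another gives a mean-field model, the Hopfield model with its sign reversed and an external field.

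In both cases there is a constant $c>0$ such that, with high probability, the following holds simultaneously for all ladders of Ising models and all reversible level moves that change at most $cn$ spins (Theorem 5.1).

- Tempering and swapping have spectral gap at most $2^{-cn}$.
- Tempering started from an exact sample of $\pi$ is very likely, for $2^{cn}$ steps, to revisit the target level only in a small neighborhood of that sample.

The ladder may depend on the instance in any way, and it need not be computable. Each level may also be dampened by a function of linear statistics with at most $2^{cn}$ values, or be the marginal of an Ising model with $cn$ hidden spins. We know of no earlier lower bound that allows the interpolants to have arbitrary interaction graphs. General three-body interpolants and unrestricted cluster moves are not covered.

The difficulty is that a ladder can move the modes. It can negate and relabel spins one at a time, so the bad cut has to move with it. Our main step is a rigidity theorem, which says that negating and relabeling are essentially all it can do.

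To prove this we use the duplicated variables of Percus and Lebowitz [12, 8]. The sum and difference of two Ising samples are independent, given the set on which the samples disagree. In our models the sum and the difference can be decoded separately, and this forces any small displacement of the modes to be approximately additive. The theorem of Gowers, Green, Manners and Tao [7] then identifies the displacement.

## 2 Preliminaries

**2.1 Ising interpolants.** Let $\Omega=\{-1,1\}^n$. We write $d$ for Hamming distance and $B(x,r)$ for the closed Hamming ball. An *Ising model* is a distribution proportional to $\exp(\langle y,Jy\rangle+\langle h,y\rangle)$, where $J$ and $h$ are real.

**DEFINITION 2.1.** The class $\mathcal I_s$ consists of the distributions on $\Omega$ of the form
$$\rho(y)=\sum_j c_j\,\exp\big(\langle y,Jy\rangle+\langle h_j,y\rangle\big)\,\mathbf 1[Ly=v_j],\tag{2.1}$$
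with at most $2^s$ terms and all $c_j\ge0$. The real matrices $J$ and $L$ are arbitrary, but are shared by all the terms.

Taking $L=0$ gives every Ising model, and also the marginal of every Ising model with at most $s$ additional spins. Taking all $h_j$ equal gives every Ising model multiplied by a nonnegative function of $Ly$, provided $Ly$ takes at most $2^s$ values. The two-spin Flat-Swap interpolants of [1] are the case $Ly=\sum_v y_v$.

A *signed permutation* permutes the coordinates and negates some of them. It preserves both $d$ and the class $\mathcal I_s$.

**2.2 Markov chains.** For a reversible chain with stationary step $(Z_0,Z_1)$, let $\mathcal E(f)=\frac12\mathbb E(f(Z_0)-f(Z_1))^2$. The spectral gap is
$$\mathrm{Gap}=\inf_f\ \mathcal E(f)/\mathrm{Var}(f),$$
over nonconstant $f$. The time needed to come within total variation distance $1/4$ of stationarity is at least $(\mathrm{Gap}^{-1}-1)\ln2$.

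**DEFINITION 2.2.** A *scheme* for $\pi$ is a ladder $\rho_0,\dots,\rho_M=\pi$ with $M\ge1$, together with kernels $P_i$ that are reversible with respect to $\rho_i$. It is *$s$-admissible* if each $\rho_i$ lies in $\mathcal I_s$ and each step of $P_i$ changes at most $s$ spins.

Different levels may use different matrices $J$ and $L$. Single-site Metropolis and heat-bath updates are allowed.

**2.2.1 Simulated tempering.** The states are pairs $(y,i)$, with stationary weight $\rho_i(y)/(M+1)$. With probability $1/2$ the chain makes a *level move* by applying $P_i$. Otherwise it proposes $i'=i\pm1$ with equal probabilities and accepts with probability $\min(1,\rho_{i'}(y)/\rho_i(y))$. Proposals off the ladder are rejected.

**2.2.2 Swapping.** The states are tuples $(y_0,\dots,y_M)$, with stationary weight $\prod_i\rho_i(y_i)$. With probability $1/2$ the chain applies $P_i$ to $y_i$ for a uniform $i$. Otherwise it picks a uniform adjacent pair and exchanges its two entries with the Metropolis probability.

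**2.3 Entropy and additive structure.** We write $H$ for Shannon entropy and $I$ for mutual information, and $\log$ has base 2.

We identify a configuration with the set of its $-1$ coordinates, and hence with a vector in $\mathbb F_2^n$. Addition in $\mathbb F_2^n$ is written $\oplus$, so $x\oplus x'$ is the set on which $x$ and $x'$ disagree. The symbols $+$ and $-$ refer to real arithmetic. A signed permutation has the form $x\mapsto\Pi x\oplus z$, with $\Pi$ a permutation matrix.

**THEOREM 2.1.** *There is an absolute constant $a$ with the following property. Let $D\ge2$, and suppose a nonempty set $G\subseteq\mathbb F_2^N$ contains at least $|G|^3/D$ ordered quadruples with sum zero. Then some affine subspace $V$ satisfies $|V|\le|G|$ and $|V\cap G|\ge D^{-a}|G|$.*

This combines two published theorems. The Balog–Szemerédi–Gowers theorem [18, Section 2.5] gives $G'\subseteq G$ with $|G'|\ge D^{-O(1)}|G|$ and $|G'\oplus G'|\le D'|G'|$, where $D'=D^{O(1)}$. The polynomial Freiman–Ruzsa theorem [7] covers $G'$ by at most $2D'^{12}$ cosets of a subspace of size at most $|G'|$.

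## 3 Torpid Mixing for Every Ladder

We first state what we need from the target. For $C\subseteq\Omega$, let $\mathrm{cubes}(C)$ count the tuples $(x,t_1,t_2,t_3)\in\Omega^4$ such that all eight points $x\oplus\bigoplus_{i\in\alpha}t_i$, for $\alpha\subseteq\{1,2,3\}$, lie in $C$.

**DEFINITION 3.1.** Let $C=\{x\in\Omega:Ax=z\}$ be nonempty, where $A$ is a real matrix, and let $p=2^{-n}|C|$. We call $C$ a *$(\delta,\eta)$-code* if:

- **(C1)** every nonzero $w\in\{0,\pm1,\pm2\}^n$ with $Aw=0$ has more than $\delta n$ nonzero entries;
- **(C2)** $\mathrm{cubes}(C)\le 2^{(4+\eta)n}p^8$.

By (C1), distinct points of $C$ are more than $\delta n$ apart. Condition (C2) is a pseudorandomness condition of the kind used in additive combinatorics. It says that $C$ has at most $2^{\eta n}$ times as many cubes as its density predicts. Since $\mathrm{cubes}(C)\ge|C|^2$, it implies $|C|\ge2^{n/2}$ when $\eta\le1$.

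**THEOREM 3.1.** *For every $\delta\in(0,1)$ there are $\eta,c\in(0,1)$ such that the following holds for large $n$. Let $\pi$ be an Ising model that is constant on a $(\delta,\eta)$-code $C$, with $\pi(C)\ge2^{-\eta n}$. Then for every $cn$-admissible scheme for $\pi$:*

*(a) The tempering and swapping chains both have $\mathrm{Gap}\le2^{-cn}$.*

*(b) Start tempering at $(X,M)$, with $X$ uniform on $C$. With probability at least $1-2^{-cn}$, every state $(y,M)$ visited in the first $2^{cn}$ steps has $d(y,X)\le\delta n/8$.*

Fix $C$ and set $r=\delta n/4$. We describe a displaced copy of the code inside an interpolant by a pair of random variables.

**DEFINITION 3.2.** A random $X\in C$ is *$s$-dense* if $\Pr[X=x]\le2^s/|C|$ for all $x$. A pair $(X,Y)$ is an *$s$-coupling for $\rho$* if $X$ is $s$-dense and $\Pr[Y=y]\le2^s\rho(y)$ for all $y$. It is *near* a signed permutation $g$ if $d(gX,Y)\le r$ always.

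Conditioning an $s$-coupling on an event of probability at least $2^{-t}$ gives an $(s+t)$-coupling. We prove the next theorem in Section 4.

**THEOREM 3.2. (Rigidity)** *There is an absolute constant $K\ge1$ such that the following holds for every $(\delta,\eta)$-code, every $s\ge\max(1,\eta n)$, every $\rho\in\mathcal I_s$ and every signed permutation $g$.*

*(a) If $(X,Y)$ is an $s$-coupling for $\rho$ near $g$, then $\Pr[Y=g'X]\ge2^{-Ks}$ for some signed permutation $g'$.*

*(b) Let $g_1,g_2$ be signed permutations. If $(X^1,g_1X^1)$ and $(X^2,g_2X^2)$ are $s$-couplings for $\rho$ near $g$, then $d(g_1x,g_2x)\le Ks$ for all $x\in\Omega$.*

The bounds in the conclusions do not depend on $r$. This keeps errors from accumulating along the ladder.

**3.1 Slow mixing.** Set
$$s=\frac{r}{4K(K+1)},\qquad \sigma=\frac s2,\qquad \eta=\frac{\sigma}{4n},\qquad c=\frac{\sigma}{10n},$$
and fix a $cn$-admissible scheme. The following lemma builds the bad cut.

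**LEMMA 3.1.** *Suppose $M+1\le2^{\sigma/4}$. There are a level $i_0$, signed permutations $g_{i_0},\dots,g_M$ with $g_M$ the identity, and a set $C_0\subseteq C$ with $|C_0|\ge(1-2^{-3\sigma/4})|C|$, such that $d(g_ix,g_{i+1}x)\le r/4$ for all $x$ and $i_0\le i<M$. Moreover, for any $C_1\subseteq C_0$, the sets*
$$\Gamma_i=\bigcup_{x\in C_1}B(g_ix,r/2)\quad(i\ge i_0),\qquad\Gamma_i=\emptyset\quad(i<i_0)$$
*satisfy, for every $i$,*
$$\sum_{y\in\Gamma_i,\ y'\notin\Gamma_i}\rho_i(y)P_i(y,y')\le2^{-\sigma},\tag{3.1}$$
$$\sum_{y\in\Gamma_i\triangle\Gamma_{i+1}}\min(\rho_i(y),\rho_{i+1}(y))\le2\cdot2^{-\sigma}.\tag{3.2}$$

*Proof.* Call $g$ an *anchor* for $\rho$ if $(X,gX)$ is a $(K+1)s$-coupling for $\rho$ for some $X$. The identity is an anchor for $\pi$, as we see by taking $X$ uniform on $C$.

Suppose $g$ is an anchor for $\rho\in\mathcal I_s$, and $(X,Y)$ is an $s$-coupling for $\rho$ near $g$. Theorem 3.2(a) supplies $g'$, and conditioning on $Y=g'X$ gives a $(K+1)s$-coupling near $g$. Theorem 3.2(b), applied with parameter $(K+1)s$, then gives
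$$d(gx,g'x)\le K(K+1)s=r/4\qquad\text{for all }x.\tag{3.3}$$

We choose anchors working down from level $M$. Given $g_{i+1}$, ask whether some pair near $g_{i+1}$ is an $s$-coupling for both $\rho_{i+1}$ and $\rho_i$. If so, apply the previous paragraph to this pair and $\rho_{i+1}$, and set $g_i=g'$. The conditioned pair shows that $g_i$ is an anchor for $\rho_i$, and (3.3) bounds its distance from $g_{i+1}$. If there is no such pair, stop and set $i_0=i+1$. If we never stop, set $i_0=0$.

For each $i\ge i_0$, the balls $B(g_ix,r)$ with $x\in C$ are disjoint. At most $2^{-\sigma}|C|$ of them therefore have $\rho_i$-mass above $2^\sigma/|C|$. Let $C_0$ consist of the points $x\in C$ for which this happens at no level. It has the stated size.

Now let $\nu\le\rho_i$ be a measure of total mass at least $2^{-\sigma}$, supported on $\bigcup_{x\in C_0}B(g_ix,r)$. Draw $Y$ from the normalization of $\nu$, and let $X$ be the label of its ball. Then $(X,Y)$ is an $s$-coupling for $\rho_i$ near $g_i$, because $s=2\sigma$. We use this observation twice.

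First consider the shell
$$\Sigma_i=\{y:\ r/2<d(y,g_ix)\le r\text{ for some }x\in C_0\}.$$
We claim that $\rho_i(\Sigma_i)<2^{-\sigma}$. Otherwise we would obtain an $s$-coupling near $g_i$ with $d(Y,g_iX)>r/2$ always. This contradicts (3.3) on the event $Y=g'X$.

A level move that leaves $\Gamma_i$ lands in $\Sigma_i$, so stationarity gives (3.1). If $i,i'\ge i_0$ are adjacent, then $\Gamma_i\setminus\Gamma_{i'}\subseteq\Sigma_{i'}$ by (3.3). This gives (3.2) for $i\ge i_0$.

The only remaining case of (3.2) is $i=i_0-1$. If $\min(\rho_{i_0-1},\rho_{i_0})$ gave mass at least $2^{-\sigma}$ to $\Gamma_{i_0}$, we would obtain an $s$-coupling for both levels near $g_{i_0}$. The construction would then not have stopped. ∎

*Proof of Theorem 3.1.* Suppose first that $M+1\le2^{\sigma/4}$, and let $\Gamma=\{(y,i):y\in\Gamma_i\}$. By (3.1) and (3.2), a stationary step of tempering leaves $\Gamma$ with probability at most $2^{-\sigma}$.

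For (a), take $|C_1|=\lfloor|C|/2\rfloor$. Since $\Gamma_M\cap C=C_1$, we have
$$\pi(\Gamma_M)(1-\pi(\Gamma_M))\ge2^{-\eta n}/6.$$
The test function $\mathbf 1_\Gamma$ therefore shows that tempering has
$$\mathrm{Gap}\le6(M+1)2^{\eta n-\sigma}\le6\cdot2^{-\sigma/2}.$$

For swapping, use $f=\sum_i\mathbf 1[y_i\in\Gamma_i]$. By independence, its variance is at least $2^{-\eta n}/6$. A stationary level move changes $f$ with probability at most $2\cdot2^{-\sigma}$. A swap at $(i,i+1)$ can change $f$ only if one of the two entries lies in $\Gamma_i\triangle\Gamma_{i+1}$. For each $y$,
$$\sum_{y'}\min\big(\rho_i(y)\rho_{i+1}(y'),\ \rho_i(y')\rho_{i+1}(y)\big)\le\min(\rho_i(y),\rho_{i+1}(y)).$$
Thus a stationary swap changes $f$ with probability at most $4\cdot2^{-\sigma}$. Every change has size at most 2, so $\mathcal E(f)\le8\cdot2^{-\sigma}$ and $\mathrm{Gap}\le48\cdot2^{-3\sigma/4}$.

For (b), take $C_1=C_0$. The initial law is at most $(M+1)2^{\eta n}\le2^{\sigma/2}$ times the stationary law, and this remains true at all later times. The probability of being outside $\Gamma$ at some time up to $2^{cn}$ is therefore at most
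$$2^{-3\sigma/4}+2^{cn-\sigma/2}\le2^{-cn}.$$
A step from $B(g_ix,r/2)$ that stays in $\Gamma$ ends within distance $r$ of $g_{i'}x$, where $i'$ is the new level. So the label $x$ never changes while the chain stays in $\Gamma$. This proves (b).

Finally, suppose $M+1>2^{\sigma/4}$. For tempering, the test function $i$ gives $\mathrm{Gap}\le6/M^2$. Swapping touches $y_M$ with probability at most $1/M$, so any nonconstant function of $y_M$ gives $\mathrm{Gap}\le2/M$. For (b), keep only the $\lfloor2^{\sigma/4}\rfloor$ levels nearest the target. This does not affect the first $2^{cn}$ steps. ∎

## 4 Rigidity of Ising Interpolants

We now prove Theorem 3.2. Throughout this section $s\ge\max(1,\eta n)$, and implied constants are absolute. Replacing $Y$ by $g^{-1}Y$ and transforming $\rho$ accordingly, we may assume that $g$ is the identity. All couplings below are near the identity.

**4.1 Two replicas.** For two pairs $(X^1,Y^1)$ and $(X^2,Y^2)$, write
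$$X^\pm=\frac{X^1\pm X^2}2,\qquad Y^\pm=\frac{Y^1\pm Y^2}2,\qquad T=X^1\oplus X^2,\qquad S=Y^1\oplus Y^2.$$
The vector $X^-$ records $T$ and the values of $X^1$ on $T$. The vector $X^+$ records $T$ and the values of $X^1$ off $T$. The same holds for $Y^\pm$ and $S$.

The following lemma is the only place where we use the form of the interpolants.

**LEMMA 4.1.** *Let $\rho\in\mathcal I_s$. If $Y^1,Y^2$ are independent and each has law at most $2^s\rho$, then $I(Y^+;Y^-\mid S)\le4s$.*

*Proof.* Let $\hat\rho(y,j)$ be the $j$th term of (2.1). Independently attach to each $Y^i$ an index drawn from $\hat\rho(\cdot\mid Y^i)$, and let $\Theta$ be the pair of indices. The resulting joint law is at most $2^{2s}\hat\rho\otimes\hat\rho$.

Under $\hat\rho\otimes\hat\rho$, condition on $S$ and on $\Theta=(j,l)$. Then $(Y^+,Y^-)$ ranges over a product set. By the parallelogram law, its weight is proportional to
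$$e^{2\langle Y^+,JY^+\rangle+\langle h_j+h_l,Y^+\rangle}\mathbf 1[2LY^+=v_j+v_l]\ \cdot\ e^{2\langle Y^-,JY^-\rangle+\langle h_j-h_l,Y^-\rangle}\mathbf 1[2LY^-=v_j-v_l].$$
So $Y^+$ and $Y^-$ are conditionally independent under this reference law.

Mutual information is the least relative entropy with respect to a product measure. The chain rule for relative entropy thus gives $I(Y^+;Y^-\mid S,\Theta)\le2s$ under the actual law. Removing the conditioning on $\Theta$ adds at most $H(\Theta)\le2s$. ∎

The next lemma collects the consequences of (C2).

**LEMMA 4.2.** *Let $X^1,X^2,X^3$ be independent and $s$-dense. For each $t\subseteq[n]$, let $\Lambda_t$ be an $\mathbb F_2$-linear map on $\mathbb F_2^n$.*

*(a) $H(T)\ge n-9s$.*

*(b) $\mathbb E\,\mathrm{rank}\,\Lambda_T\le2H(\Lambda_TX^1\mid T)+9s$.*

*(c) Suppose each $\Lambda_t$ reads only coordinates outside $t$, and $H(\Lambda_TX^1\mid X^-)\le39s$. If, for uniformly random $t$, the rank of $\Lambda_t$ stochastically dominates $\mathrm{Bin}(j,1/4)$, then $j=O(s)$.*

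*(d) Any set that contains $(X^1\oplus X^2,X^1\oplus X^3)$ with probability at least $1/2$ has at least $2^{2n-7s-2}$ elements.*

*Proof.* Let $X'$ be a conditionally independent copy of $X^1$ given $T$, and let $U=X^1\oplus X'$. Since $H(X^i)\ge n+\log p-s$,
$$H(X^1,T,U)=2H(X^1,T)-H(T)\ge3n+4\log p-4s.$$
Let $X''$ be a conditionally independent copy of $X^1$ given $(T,U)$. Then $(X^1,T,U,X^1\oplus X'')$ is a cube in $C$, so (C2) gives
$$2H(X^1,T,U)-H(T,U)\le4n+8\log p+s.$$
Hence $H(T,U)\ge2n-9s$. This proves (a), and also that $H(U\mid T)\ge n-9s$. Part (b) follows from
$$H(U\mid T)\le H(\Lambda_TU\mid T)+n-\mathbb E\,\mathrm{rank}\,\Lambda_T,\qquad H(\Lambda_TU\mid T)\le2H(\Lambda_TX^1\mid T).$$

For (c), the uniform distribution on $C$ lies in $\mathcal I_s$. Lemma 4.1 therefore gives $I(X^+;X^-\mid T)\le4s$. As $\Lambda_TX^1$ is a function of $X^+$, we get $H(\Lambda_TX^1\mid T)\le43s$. By (b), $\mathbb E\,\mathrm{rank}\,\Lambda_T\le95s$.

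By the Chernoff bound, at most $2^{n-j/32}$ sets $t$ have $\mathrm{rank}\,\Lambda_t<j/8$. If $T$ is one of them with probability $\theta$, then $H(T)\le1+n-\theta j/32$. Part (a) then gives $\theta\le320s/j$. So either $j<640s$, or $\theta\le1/2$ and $j/16\le95s$.

For (d), let $u(t)=2^{-n}|C\cap(C\oplus t)|$. By Cauchy–Schwarz, there are at least $2^{3n}u(t)^4$ cubes with $t_3=t$. For uniform $t$, (C2) thus gives $\mathbb E\,u(t)^4\le2^sp^8$, and hence $\mathbb E\,u(t)^3\le2^sp^6$.

Let $\lambda$ be the law of the pair in (d) when all three variables are uniform on $C$. Then
$$\|\lambda\|_2^2=2^{4n}|C|^{-6}\,\mathbb E\,u(t)^3\le2^{s-2n}.$$
The actual law of the pair is at most $2^{3s}\lambda$, so (d) follows by Cauchy–Schwarz. ∎

We now combine these facts with (C1).

**LEMMA 4.3.** *Any two independent $s$-couplings for $\rho\in\mathcal I_s$ near the identity satisfy*
$$H(T\mid S)\le4s,\qquad H(S\mid T)\le13s,\qquad H(Y^-\mid X^-)\le39s.$$

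*Proof.* The vector $X^+\in\{0,\pm1\}^n$ satisfies $AX^+=z$ and differs from $Y^+$ in at most $2r$ coordinates. Two such vectors differ in at most $4r=\delta n$ coordinates, so they are equal by (C1). Thus $Y^+$ determines $X^+$. In the same way, $Y^i$ determines $X^i$, and $Y^-$ determines $X^-$ because $AX^-=0$.

It follows that $T$ is a function of $Y^+$ alone, and also of $Y^-$ alone. Therefore
$$H(T\mid S)\le I(Y^+;Y^-\mid S)\le4s.$$
Lemma 4.2(a) gives $H(S)-H(T)\le9s$, so $H(S\mid T)\le13s$. By independence,
$$H(Y^1\mid X^1)=H(S\mid X^1,X^2,Y^2)\le H(S\mid T)\le13s,$$
and likewise $H(Y^2\mid X^2)\le13s$.

Since each of $Y^+$ and $Y^-$ determines $S$,
$$I(Y^+;Y^-\mid S)=H(Y^+)+H(Y^-)-H(S)-H(Y^1)-H(Y^2).$$
The corresponding expression for $X$ is nonnegative. Subtracting it gives
$$H(Y^+\mid X^+)+H(Y^-\mid X^-)\le4s+\big(H(S)-H(T)\big)+\sum_{i=1}^2H(Y^i\mid X^i)\le39s.\qquad∎$$

**4.2 Identifying the displacement.** Lemma 4.3 says that the correspondence between $X$ and $Y$ approximately respects addition, both over $\mathbb F_2$ and over the reals. We use the first fact to find an affine map, as in linearity testing (see Samorodnitsky [14]). The second fact then forces this map to be nearly a permutation.

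**LEMMA 4.4.** *If $(X,Y)$ is an $s$-coupling for $\rho\in\mathcal I_s$ near the identity, then $\Pr[Y=NX\oplus e]\ge2^{-O(s)}$ for some matrix $N$ and vector $e$ over $\mathbb F_2$.*

*Proof.* Take independent copies $W^1,W^2,W^3$ of $W=(X,Y)\in\mathbb F_2^{2n}$. Then $W^1\oplus W^2=(T,S)$. Let $G$ be the set of values that $(T,S)$ takes with probability at least $2^{-n-40s-4}$.

By Lemma 4.3 and Markov's inequality, the realized value of $T$ has conditional probability below $2^{-40s}$, given $S$, with probability at most $1/10$. The realized value of $S$ has probability below $2^{-n-4}$ with probability at most $1/16$. Hence $\Pr[(T,S)\notin G]<1/6$.

With probability at least $1/2$, all three pairwise sums of the $W^i$ therefore lie in $G$. By Lemma 4.2(d), at least $2^{2n-O(s)}$ pairs in $G^2$ have their sum in $G$. Since also $|G|\le2^{n+40s+4}$, we have $|G|=2^{n\pm O(s)}$. By Cauchy–Schwarz, $G$ contains at least $2^{-O(s)}|G|^3$ quadruples with sum zero.

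Theorem 2.1 gives an affine subspace of dimension at most $n+O(s)$ that contains $2^{n-O(s)}$ points of $G$. By the definition of $G$, it contains $W^1\oplus W^2$ with probability at least $2^{-O(s)}$. Fixing a suitable value of $W^2$, we find a translate $V$ with $\Pr[W\in V]\ge2^{-O(s)}$.

Conditioned on $W\in V$, the variable $X$ is $O(s)$-dense. Applying Lemma 4.2(a) to two copies of it shows that the projection of $V$ onto the first $n$ coordinates has dimension at least $n-O(s)$. The fibers of this projection thus have dimension $O(s)$. So $V$ is covered by the graphs of $2^{O(s)}$ affine maps, and one of these graphs has the required probability. ∎

Write $N[R,F]$ for the submatrix of $N$ with rows $R$ and columns $F$.

**LEMMA 4.5.** *If $(X,NX\oplus e)$ is an $s$-coupling for $\rho\in\mathcal I_s$ near the identity, then $\mathrm{rank}(N\oplus\Pi)=O(s)$ for some permutation matrix $\Pi$.*

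*Proof.* Take two independent copies of the coupling. Then $S=NT$, so
$$\mathrm{rank}\,N\ge H(S)\ge H(T)-H(T\mid S)\ge n-13s.$$
Let $\Lambda_t=N[Nt,t^c]$, acting on the coordinates outside $t$. The vector $X^-$ reveals $T$ and the values of $X^1$ on $T$. Given these, $Y^-$ reveals the values of $Y^1$ on $S$, and hence $\Lambda_TX^1$. By Lemma 4.3, $H(\Lambda_TX^1\mid X^-)\le39s$.

Choose a set $R$ of rows and disjoint sets $F_1,F_2$ of columns, all of size $j$, such that $N[R,F_1]$ and $N[R,F_2]$ are invertible. Take $j\ge0$ as large as possible. We claim that $j=O(s)$.

Let $t$ be uniform, and first reveal it outside $F_1$. The set $F'=F_2\setminus t$ has size $\mathrm{Bin}(j,1/2)$, and we can choose $R'\subseteq R$ with $N[R',F']$ invertible. Since $N[R,F_1]$ is invertible, the restriction of $Nt$ to $R$ is still uniform. Thus $|Nt\cap R'|$ has law $\mathrm{Bin}(j,1/4)$. It is a lower bound on $\mathrm{rank}\,\Lambda_t$, so Lemma 4.2(c) proves the claim.

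For $i=1,2$, form the Schur complement
$$N_i=N\oplus N[\,\cdot\,,F_i]\,N[R,F_i]^{-1}N[R,\,\cdot\,].$$
It differs from $N$ by a matrix of rank at most $j$. For a row $v\notin R$ and a column $f\notin F_i$, the matrix $N[R\cup\{v\},F_i\cup\{f\}]$ is invertible exactly when $(N_i)_{vf}=1$.

Restrict attention to the columns outside $F_1\cup F_2$. For each $v\notin R$, row $v$ of $N_1$ or row $v$ of $N_2$ has at most one nonzero entry there. Otherwise we could add $v$ to $R$ and add distinct columns to $F_1$ and $F_2$, contradicting maximality.

Assemble these sparse rows into a matrix $N'$, with zeros in the rows $R$ and the columns $F_1\cup F_2$. Outside those $j$ rows and $2j$ columns, each row of $N\oplus N'$ is a row of $N\oplus N_1$ or of $N\oplus N_2$. Hence $\mathrm{rank}(N\oplus N')\le5j$.

So $N'$ has rank at least $n-O(s)$, and it has at most one nonzero entry in each row. It therefore has $n-O(s)$ rows that are distinct unit vectors. Complete these rows to a permutation matrix $\Pi$. Then $N'\oplus\Pi$ has rank $O(s)$, and so does $N\oplus\Pi$. ∎

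*Proof of Theorem 3.2.* For (a), condition on the event given by Lemma 4.4 and apply Lemma 4.5 to the resulting $O(s)$-coupling. Then condition on the most likely value of $(N\oplus\Pi)X$. The intersection of the two events has probability at least $2^{-O(s)}$. On it, $Y=\Pi X\oplus e'$ for a fixed $e'$.

For (b), make the two couplings independent and apply Lemma 4.3. Applying $g_1^{-1}$ to both $Y^1$ and $Y^2$ changes $S$ and $Y^-$ by bijections, so it preserves the conclusions of that lemma. We may therefore assume that $Y^1=X^1$ and $Y^2=g_1^{-1}g_2X^2=\Pi X^2\oplus e$.

Given $T$, the variables $S$ and $(\Pi\oplus\mathrm{Id})X^1$ determine each other. Since $H(S\mid T)\le13s$, Lemma 4.2(b) gives $\mathrm{rank}(\Pi\oplus\mathrm{Id})\le35s$. A cycle of length $\ell$ contributes $\ell-1$ to this rank, so $\Pi$ moves at most $70s$ coordinates.

Let $Z$ be the set of coordinates that are fixed by $\Pi$ and negated by $e$. For $v\in Z\setminus T$ we have $Y^-_v=X^1_v$. Lemma 4.2(c) thus applies with $\Lambda_t$ the projection onto $Z\setminus t$ and with $j=|Z|$. It gives $|Z|=O(s)$. Hence $g_1^{-1}g_2$ leaves all but $O(s)$ coordinates unchanged. ∎

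## 5 Models on Which Every Ladder Fails

Let $A$ be a random $m\times n$ integer matrix, and let $b=Ax^*$ for an independent uniform $x^*\in\Omega$. Fix $\beta\ge1$ and let $\pi(x)\propto e^{-\beta\|Ax-b\|^2}$. We consider two choices of $A$.

**Example I: A bounded-degree antiferromagnet.** This is an integer version of Tanner's codes [17]. Fix a large constant $k$, and set $\gamma=10^{-4}$ and $W=\lfloor2^{k/100}\rfloor$. Call $a\in\{1,\dots,W\}^k$ *good* if $\langle a,w\rangle\ne0$ for every nonzero $w\in\{0,\pm1,\pm2\}^k$ with at most $\gamma k$ nonzero entries. By a union bound, the fraction of vectors that are not good is at most $(4e/\gamma)^{\gamma k}/W\le1/2$.

Take a simple $k$-regular bipartite graph on $m$ vertices whose second largest eigenvalue is at most $2\sqrt k$. Such graphs exist for infinitely many $m$ [10]. Place the $n=km/2$ spins on its edges. Each vertex contributes one row of $A$, consisting of an independent uniform good vector on its $k$ edges and zeros elsewhere. The resulting Ising model is antiferromagnetic and has degree $2(k-1)$. Its couplings and fields are bounded in terms of $k$ and $\beta$.

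**Example II: A mean-field model.** Let $m=\lfloor n/(300\ln n)\rfloor$, and let the entries of $A$ be independent uniform signs.

**THEOREM 5.1.** *Consider Example I with a sufficiently large constant $k$, or Example II. There is $c>0$ such that, with probability $1-o(1)$ over $(A,b)$, the following holds for all $cn$-admissible schemes for $\pi$ simultaneously.*

*(a) Tempering and swapping have $\mathrm{Gap}\le2^{-cn}$, and hence mixing time $2^{\Omega(n)}$.*

*(b) Start tempering at $(X,M)$ with $X\sim\pi$. With probability $1-o(1)$, all configurations seen at level $M$ in the first $2^{cn}$ steps lie in a Hamming ball about $X$ of $\pi$-measure $o(1)$.*

Write $C_z=\{x\in\Omega:Ax=z\}$ and $p_z=2^{-n}|C_z|$. The distribution $\pi$ is constant on each fiber $C_z$. We show that almost all of its mass lies on fibers to which Theorem 3.1 applies.

**LEMMA 5.1.** *Suppose that $m\to\infty$, and that $Q,\kappa\ge1$ satisfy $(32\kappa)^{7m}\le2^{\eta n}$ and*
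$$\mathbb E\sum_z\sqrt{p_z}\le Q^{m/2},\qquad\mathbb E\sum_z\mathrm{cubes}(C_z)\le2^{4n}(\kappa/Q)^{7m}.\tag{5.1}$$
*Then, with probability $1-o(1)$, the fibers that violate (C2) or have $\pi(C_z)<2^{-\eta n}$ have total $\pi$-mass $o(1)$.*

*Proof.* Let $z=Ax$ for an independent uniform $x$. By (5.1) and Markov's inequality, each of the bounds
$$p_z\ge(16Q)^{-m},\qquad\mathrm{cubes}(C_z)\le4^m\,p_z\,2^{4n}(\kappa/Q)^{7m}$$
fails with probability at most $4^{-m}$. Together they imply (C2).

The normalizing constant of $\pi$ is at least $|C_b|$, so
$$\pi(C_z)\le(p_z/p_b)\,e^{-\|z-b\|^2}.$$
Given $A$, each value $b$ has probability $p_b$. Since $\sum_{u\in\mathbb Z}e^{-u^2}<2$, we get $\mathbb E[\pi(C_z)\mid A]\le2^mp_z$. The fibers that violate (C2) thus have expected total mass at most $2\cdot2^{-m}$.

Similarly, applying Cauchy–Schwarz for each value of $z-b$,
$$\mathbb E\Big[\sum_z\sqrt{\pi(C_z)}\ \Big|\ A\Big]\le\sum_{b,z}\sqrt{p_bp_z}\,e^{-\|z-b\|^2/2}\le3^m.$$
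The fibers with $\pi(C_z)<2^{-\eta n}$ therefore have expected total mass at most $2^{-\eta n/2}3^m\le2^{-m}$. Markov's inequality completes the proof. ∎

*Proof of Theorem 5.1.* We begin with a description of the cubes. A triple $(t_1,t_2,t_3)$ splits the coordinates into eight classes, according to which $t_i$ contain them. Call the seven classes inside $t_1\cup t_2\cup t_3$ *active*.

For a row $a$ of $A$, the values of $\langle a,\cdot\rangle$ at the eight points of a cube are the Hadamard transform of the eight class sums $\sum_v a_vx_v$. These values are all equal exactly when the seven active sums vanish. So $2^{-4n}\,\mathbb E\sum_z\mathrm{cubes}(C_z)$ is the probability that this happens in every row, for uniform $(x,t_1,t_2,t_3)$.

*Example I.* Let $w\in\{0,\pm1,\pm2\}^n$ be nonzero with $Aw=0$, and let $U$ be the set of vertices touched by its support. Each vertex of $U$ meets more than $\gamma k$ edges of the support. The expander mixing bound gives $\gamma k<k|U|/m+2\sqrt k$, so $|U|\ge\gamma m/2$ for large $k$. The support therefore has more than $\gamma^2n/2$ edges. Thus (C1) holds with $\delta=\gamma^2/2$, which does not depend on $k$.

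There are at most $(3kW)^m$ nonempty fibers, so the first bound in (5.1) holds with $Q=3kW$.

Given $(x,t_1,t_2,t_3)$, the active sums at a vertex $u$ vanish with probability at most $\xi_u$. Here $\xi_u=2W^{-7}$ if every active class contains an edge at $u$, and $\xi_u=1$ otherwise. We have
$$\mathbb E\,\xi_u^2\le4W^{-14}+7(7/8)^k\le11W^{-14}.$$
The variables $\xi_u$ are independent within each side of the bipartition. Cauchy–Schwarz then gives $\mathbb E\prod_u\xi_u\le(\sqrt{11}\,W^{-7})^m$, which is the second bound in (5.1) with $\kappa=4k$.

Let $\eta$ be the constant that Theorem 3.1 assigns to $\delta$. Since $m=2n/k$, we have $(32\kappa)^{7m}\le2^{\eta n}$ once $k$ is large.

*Example II.* If $w$ has $j\ge1$ nonzero entries, the Erdős–Littlewood–Offord inequality [5] gives
$$\Pr[\langle a,w\rangle=0]\le2^{-j}\binom j{\lfloor j/2\rfloor}\le\min(1/2,\,j^{-1/2}).$$
We take a union bound, as in the coin-weighing argument of Erdős and Rényi [4], treating $j\le\sqrt n$ and $j>\sqrt n$ separately. Condition (C1) fails with probability at most
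$$\sqrt n\,(4n)^{\sqrt n}\,2^{-m}+(4e/\delta)^{\delta n}n^{-m/4}.$$
This is $o(1)$ for $\delta=10^{-5}$.

We have $\mathbb E\,e^{\langle a,x\rangle^2/4n}\le\sqrt2$ and $\sum_{u\in\mathbb Z}e^{-u^2/4n}\le5\sqrt n$. Cauchy–Schwarz with weights $e^{\|z\|^2/4n}$ then gives the first bound in (5.1) with $Q=8\sqrt n$.

Except with probability $8e^{-n/64}$, all eight classes have size at least $n/16$. In that case the active sums of a given row vanish with probability at most $(4/\sqrt n)^7$. By the choice of $m$, we have $8e^{-n/64}\le(4/\sqrt n)^{7m}$ for large $n$. So the second bound in (5.1) holds with $\kappa=64$. Since $m=o(n)$, Lemma 5.1 applies for every fixed $\eta>0$.

In both examples, with probability $1-o(1)$, all but $o(1)$ of the mass of $\pi$ lies on $(\delta,\eta)$-codes of mass at least $2^{-\eta n}$. This event does not involve the scheme. Part (a) follows by applying Theorem 3.1(a) to any one of these codes.

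For (b), condition on the fiber containing $X$ and apply Theorem 3.1(b). A ball of radius $\delta n/8$ contains at most one point of each fiber, and each of the codes has at least $2^{n/2}$ points. The ball therefore has mass at most $2^{-n/2}+o(1)$. ∎

## 6 Concluding Remarks

The proof uses pair interactions in Lemma 4.1 and the linear order of the levels in Lemma 3.1. We do not know whether the theorem extends to general three-body interpolants, to dampening by arbitrary functions of quadratic statistics such as the energy, or to schemes that jump between arbitrary levels. It also says nothing about ferromagnetic targets. Those can be sampled efficiently by other methods in zero field, and it would be interesting to know whether one of them can defeat every Ising ladder.
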